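# AN ELEMENTARY PROOF OF THE FAILURE OF PERFECT CLASSIFICATION FOR GRAPH ATTENTION ON THE CONTEXTUAL STOCHASTIC BLOCK MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the main theorem of Anonymous (2023) on one layer Graph Attention Networks (GAT) for the contextual stochastic block model (CSBM). It states that when the class means are too close, GAT misclassifies some node with high probability, even if its attention function is set using the true labels. The original proof combines concentration of degrees and of neighborhood overlaps with the inequalities of Sudakov and Borell. *Is any of this machinery needed?* We show that it is not. A small perturbation around one node causes that node to be misclassified, and the perturbation cannot be detected when the node is chosen at random. Each of these two facts is a variance computation. The proof gives an explicit constant and applies to every fixed attention function.

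## 1 INTRODUCTION

Graph attention (Velickovic et al., 2018) replaces the features of each node by a weighted average over its neighbors. A natural test of this mechanism is whether it can classify every node of a CSBM (Binkiewicz et al., 2017; Deshpande et al., 2018). In this model the features have means $\pm\boldsymbol\mu$ and standard deviation $\sigma$, and edges appear with probability $p$ within a class and $q$ across classes. Write $\Delta=n\max(p,q)$. Theorem 1 of Anonymous (2023), which we call the *source theorem*, says that label-based attention fails this test when $\|\boldsymbol\mu\|\le K\sigma\sqrt{\log n/\Delta}$.

The original proof conditions on the graph and treats the outputs as a correlated Gaussian process. It uses degree concentration to estimate the attention coefficients, and counts the uncommon neighbors of all pairs of nodes to estimate the canonical metric. It then bounds the expected maximum by Sudakov's minoration and the lower tail by Borell's inequality.

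We keep the graph random and perturb it instead. Our contributions are as follows.

1. *A proof from Chebyshev and Cauchy–Schwarz.* In Theorem 1 we prove the source theorem with these two inequalities alone. We never estimate a degree, a neighborhood overlap, an attention coefficient or a Gaussian maximum. The cases $p>q$ and $p<q$ are treated together.
2. *All fixed attention functions are covered.* The original proof takes the coefficients on the favored edges to be nearly equal, which its hypothesis does not force. Our proof puts no condition on the values of the attention function.
3. *Nothing is lost from the original argument.* That argument also gives a polynomially small error probability, and it allows nearly equal coefficients to depend on the graph. Remark 2 and Proposition 1 recover both features.

## 2 PREVIOUS WORK

Baranwal et al. (2021) studied linear separability after graph convolution on the CSBM. Besides Anonymous (2023), the closest works are two other negative results for attention that is independent of the node features. Fountoulakis et al. (2023) consider an idealized attention mechanism with perfect edge information. Fountoulakis et al. (2022) consider attention computed from random edge features, and track the dependence of the threshold on $1-\max(p,q)$. To our knowledge, the proofs of these results also go through the maximum of a Gaussian process. Ma et al. (2025) give positive results for multi-layer attention.

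The bound of Lopes & Yao (2022) on the lower tail of Gaussian maxima could stand in for the inequalities of Sudakov and Borell. That would move the difficulty into a citation, and the correlations would still have to be estimated.

The general devices that we use are known. Changing the law around a single node is used for block model lower bounds by Yun & Proutiere (2016). Comparing a mixture with a null model through the variance of its likelihood ratio is classical in testing (Ingster & Suslina, 2003), and Mossel et al. (2012) apply it to block models. Our cap on large weights follows the split into large and small coefficients in Montgomery-Smith (1990). We use no theorem from these works. The new ingredient is the particular perturbation, which handles arbitrary weights and makes the likelihood ratios of different nodes exactly uncorrelated.

## 3 PRELIMINARIES

Let $y_1,\dots,y_n$ be independent uniform signs, and let $C_0=\{i:y_i=-1\}$ and $C_1=\{i:y_i=1\}$. Put $p_{ij}=p$ if $y_i=y_j$ and $p_{ij}=q$ otherwise. Given the labels, the features $\mathbf X_i\sim N(y_i\boldsymbol\mu,\sigma^2\mathbf I)$ and the adjacency entries $a_{ij}=a_{ji}\sim\mathrm{Ber}(p_{ij})$, $i<j$, are all independent. The diagonal of $\mathbf A$ may consist of zeros, ones, or further independent Bernoulli variables. This defines $(\mathbf X,\mathbf A)\sim\mathsf{CSBM}(n,p,q,\boldsymbol\mu,\sigma^2)$.

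**Assumption 1.** *$\Delta=n\max(p,q)=\omega(\log n)$.*

This is weaker than the assumption of Anonymous (2023), which requires $p\ne q$ and $p,q=\Omega(\log^2n/n)$.

For a unit vector $\boldsymbol w$ and an attention function $\Psi$, the output of the layer is

$$\widehat x_i=\sum_j\gamma_{ij}\,\boldsymbol w^T\mathbf X_j,\qquad \gamma_{ij}=\frac{a_{ij}e^{\Psi(i,j)}}{\sum_k a_{ik}e^{\Psi(i,k)}},$$

with $\gamma_{ij}=0$ if $i$ is isolated. The output *perfectly classifies the nodes with intercept $b$* if $\widehat x_i+b<0$ exactly when $i\in C_0$.

**Definition 1.** *An attention function $\Psi:[n]^2\to\mathbb R$ is* fixed *if it is determined by the labels and the model parameters.*

The source theorem concerns a fixed $\boldsymbol w$ and a fixed $\Psi$ (Anonymous, 2023, Sections 1 and 7). It further assumes that $\Psi(i,j)$ has the sign of $(p-q)y_iy_j$ and that $|\Psi(i,j)|=\omega(1)$. We need neither condition. Its constant $K$ has to be sufficiently small: the original proof needs $K$ below its Sudakov constant, and Section 5 shows that the statement is false for $K\ge4$.

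## 4 REGIME WHERE GAT FAILS TO ACHIEVE PERFECT CLASSIFICATION

### 4.1 Warm-up: uniform attention

This subsection is motivation only. Take $\Psi=0$ and scalar features with variance one and small means, at most $t$ in absolute value. Pick a node, and delete each of its edges to a neighbor with a positive feature with probability $\theta=6t$. The sum over its neighbors now has a negative mean of order $\Delta\theta$ and fluctuations of order $\sqrt\Delta$. So its output is likely to be negative if $\Delta\theta^2$ is large.

The likelihood ratio of this change has second moment $e^{O(\Delta\theta^2)}$. Picking the node at random from a class divides the variance by about $n$. Hence the change is both effective and undetectable when $\Delta\theta^2$ is a small multiple of $\log n$. For general $\Psi$, we delete each edge with probability proportional to its weight, capped at one.

### 4.2 Arbitrary fixed attention

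**Theorem 1.** *Suppose that Assumption 1 holds and $p,q\le1-c$ for a constant $c>0$. Fix any unit vector $\boldsymbol w$, and let $\Psi$ be any fixed attention function. If*

$$\|\boldsymbol\mu\|\le K\sigma\sqrt{\frac{\log n}{\Delta}},\qquad K=\frac{\sqrt c}{9},$$

*then with probability $1-o_n(1)$ over $(\mathbf X,\mathbf A)\sim\mathsf{CSBM}(n,p,q,\boldsymbol\mu,\sigma^2)$, there is no intercept with which $\widehat{\boldsymbol x}$ perfectly classifies the nodes.*

*Proof.* By Chebyshev's inequality, both classes have at least $n/3$ nodes with probability at least $1-9/n$. Condition on such labels throughout. Perfect classification forces $\widehat x_i\ge0$ on all of $C_1$ if $b\le0$, and $\widehat x_i\le0$ on all of $C_0$ if $b\ge0$. Since we may replace $\boldsymbol w$ by $-\boldsymbol w$, it suffices to show, for either class $C$, that the event

$$S=\{\widehat x_i\ge0\text{ for all }i\in C\}$$

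has probability $o_n(1)$.

Put $V=\frac c2\log n$ and $t=\frac16\sqrt{V/\Delta}$. The variables $x_j=\boldsymbol w^T\mathbf X_j/\sigma$ are independent Gaussians with variance one, and $|\mathbf E x_j|\le\|\boldsymbol\mu\|/\sigma\le t=o_n(1)$. Writing $x^+=\max(x,0)$ and noting that $1/\sqrt{2\pi}>1/3$, we have for large $n$

$$\mathbf E x_j\le t,\qquad \mathbf E x_j^+\ge\tfrac13,\qquad \mathbf E x_j^2\le2,\qquad \mathbf{Pr}[x_j<0]\ge\tfrac13.\tag{1}$$

*Step 1: the perturbation.* For each $i\in C$, choose $\lambda_i>0$ so that

$$\theta_{ij}=\min\big(1,\lambda_ie^{\Psi(i,j)}\big)\quad\text{satisfies}\quad\sum_{j\ne i}p_{ij}\theta_{ij}^2=V.\tag{2}$$

This is possible because the sum grows continuously with $\lambda_i$ from $0$ to $\sum_{j\ne i}p_{ij}\ge\Delta/3-1>V$. Let $\mathbf Q_i$ be the following law on the data:

> Sample the data conditioned on $x_i<0$. Then delete each edge $\{i,j\}$ with $x_j>0$ independently with probability $\theta_{ij}$.

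*Step 2: under $\mathbf Q_i$, node $i$ is likely to have a negative output.* The output $\widehat x_i$ has the sign of $\sum_j\lambda_ie^{\Psi(i,j)}a_{ij}x_j$. Under $\mathbf Q_i$, the term $j=i$ is nonpositive. So is every term whose weight $\lambda_ie^{\Psi(i,j)}$ exceeds one, since then $\theta_{ij}=1$. Dropping the term $j=i$ and capping the weights can therefore only increase the sum. Thus $\widehat x_i\ge0$ implies

$$T:=\sum_{j\ne i}\theta_{ij}a_{ij}x_j\ge0.$$

Under $\mathbf Q_i$ the terms of $T$ are independent. For $j\ne i$, the feature $x_j$ keeps its original law, and given $x_j$ we have $a_{ij}=1$ with probability $p_{ij}(1-\theta_{ij}\mathbf 1_{x_j>0})$. By (1), (2) and Cauchy–Schwarz,

$$\mathbf E_{\mathbf Q_i}T=\sum_{j\ne i}p_{ij}\theta_{ij}\big(\mathbf Ex_j-\theta_{ij}\mathbf Ex_j^+\big)\le t\sqrt{\Delta V}-\frac V3=-\frac V6 .$$

Also $\mathbf{Var}_{\mathbf Q_i}T\le\sum_{j\ne i}p_{ij}\theta_{ij}^2\,\mathbf Ex_j^2\le2V$. Chebyshev's inequality gives

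$$\mathbf Q_i[S]\le\mathbf Q_i[T\ge0]\le\frac{72}{V}.\tag{3}$$

*Step 3: perturbing a random node is undetectable.* The density of $\mathbf Q_i$ with respect to the original law is

$$L_i=\frac{\mathbf 1_{x_i<0}}{\mathbf{Pr}[x_i<0]}\prod_{j\ne i:\ x_j>0}\Big(1-\theta_{ij}\,\frac{a_{ij}-p_{ij}}{1-p_{ij}}\Big),$$

because the $j$th factor is the likelihood ratio of $\mathrm{Ber}(p_{ij}(1-\theta_{ij}))$ to $\mathrm{Ber}(p_{ij})$. Under the original law and given the features, these factors are independent. They have mean one and second moment $1+p_{ij}\theta_{ij}^2/(1-p_{ij})\le\exp(p_{ij}\theta_{ij}^2/c)$. Hence

$$\mathbf EL_i=1,\qquad \mathbf EL_i^2\le3e^{V/c}=3\sqrt n.$$

For $i\ne k$, the only adjacency entry that could occur in both $L_i$ and $L_k$ is $a_{ik}$. But $L_iL_k$ vanishes unless $x_i,x_k<0$, and in that case $a_{ik}$ occurs in neither product. Averaging over the graph and then over the independent $x_i,x_k$ gives $\mathbf E[L_iL_k]=1$.

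The $L_i$ are thus uncorrelated, so $L=|C|^{-1}\sum_{i\in C}L_i$ has mean one and variance at most $9/\sqrt n$. For every event $F$,

$$\mathbf{Pr}[F]\le\mathbf E[L\mathbf 1_F]+\mathbf E|L-1|\le\max_{i\in C}\mathbf Q_i[F]+3n^{-1/4}.\tag{4}$$

By (3) and (4), $\mathbf{Pr}[S]\le72/V+3n^{-1/4}=o_n(1)$. $\square$

This completes the proof of the source theorem. The remaining statements are complements.

**Remark 1.** The original proof uses $\gamma_{ij}=(2/\Delta)(1\pm o_n(1))$ on the favored edges. The function $\Psi(i,j)=\operatorname{sign}(p-q)\,y_iy_j\,j\log n$ satisfies the hypothesis of the source theorem, yet it puts almost all of a node's attention on one neighbor. Theorem 1 covers such functions. It also covers attention that agrees with a fixed function with probability $1-o_n(1)$, such as the attention built from exact community recovery in Remark 1 of Anonymous (2023).

**Remark 2.** An exponential moment in (3) gives a polynomial rate. Let $h(z)=e^z-1-z$, which is nonnegative and is at most $z^2$ for $|z|\le1$. For $0\le u\le1/12$, $m=\mathbf Ex_j$ and large $n$,

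$$\mathbf E\,h(ux_j)=u^2/2+h(um+u^2/2)\le u^2.$$

So the term $T_j=\theta_{ij}a_{ij}x_j$ satisfies $\mathbf E_{\mathbf Q_i}e^{T_j/12}\le1+\mathbf E_{\mathbf Q_i}T_j/12+p_{ij}\theta_{ij}^2/144$. Multiplying over $j\ne i$ gives

$$\mathbf Q_i[T\ge0]\le\mathbf E_{\mathbf Q_i}e^{T/12}\le e^{-V/72+V/144}=n^{-c/288}.$$

Perfect classification therefore has probability $O(n^{-c/288})$. This bound does not need $c$ to be constant. Taking $c=1-\max(p,q)>0$ gives a threshold of the form found by Fountoulakis et al. (2022).

### 4.3 Attention that depends on the graph

Once the coefficient estimate in Remark 1 is granted, the original argument applies even if $\Psi$ depends on the graph. Our argument does too, under a condition weaker than $\max_{i,j}\gamma_{ij}=O(1/\Delta)$.

**Proposition 1.** *Theorem 1 also holds when $\Psi$ is a function of the labels and of $\mathbf A$, provided that $\max_{i,j}\gamma_{ij}\le\eta$ with probability $1-o_n(1)$, for some deterministic $\eta=o(\log n/\Delta)$.*

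*Proof.* Define $\mathbf Q_i$ with $\theta_{ij}=\theta:=6t$ for all $j$. Then $\sum_{j\ne i}p_{ij}\theta^2\le V$, so (4) still holds. Let $G$ be the event that no node is isolated and all $\gamma_{ij}\le\eta$. It has probability $1-o_n(1)$, since the expected number of isolated nodes is at most $ne^{1-\Delta/3}$.

Fix a graph in $G$. By the product form of $L_i$, the $x_j$ are independent under $\mathbf Q_i$ given this graph. For a neighbor $j\ne i$ of $i$, the law of $x_j$ is reweighted by $1-\theta\mathbf 1_{x_j>0}$, with a normalizing constant in $[1-\theta,1]$. By (1), for large $n$ its mean is at most $t-\theta/3=-t$ and its second moment is at most $6$. The same two bounds follow from (1) for $x_i$, which is conditioned to be negative.

Thus $\widehat x_i/\sigma=\sum_j\gamma_{ij}x_j$ has conditional mean at most $-t$ and conditional variance at most $6\eta$. Chebyshev's inequality gives $\mathbf Q_i[S\cap G]\le6\eta/t^2=o_n(1)$. Now apply (4) to $F=S\cap G$. $\square$

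## 5 REGIME WHERE GAT ACHIEVES PERFECT CLASSIFICATION

Theorem 1 is tight up to the value of $K$. The argument below is the union bound behind Theorem 2 of Anonymous (2023), with an explicit constant.

**Proposition 2.** *Suppose that Assumption 1 holds and $p\ne q$. Let $s=\operatorname{sign}(p-q)$, $\boldsymbol w=s\boldsymbol\mu/\|\boldsymbol\mu\|$ and $\Psi(i,j)=sy_iy_j\log n$. If $\|\boldsymbol\mu\|\ge4\sigma\sqrt{\log n/\Delta}$, then with probability $1-o_n(1)$ the output perfectly classifies the nodes with intercept zero.*

*Proof.* Call a neighbor $j$ of $i$ *favored* if $sy_iy_j=1$. When both classes have at least $n/3$ nodes, each node has at least $\Delta/3-1$ favored neighbors in expectation. By Chernoff's bound and a union bound, with probability $1-o_n(1)$ every node has at least $\Delta/4$ of them. Condition on such labels and such a graph.

Favored neighbors have weight $n$ and the others have weight $1/n$. So every $\gamma_{ij}$ is at most $4/\Delta$, and the unfavored neighbors of a node receive total attention at most $1/n$. Hence $y_i\widehat x_i$ is Gaussian with mean at least $(1-2/n)\|\boldsymbol\mu\|$ and variance at most $4\sigma^2/\Delta$. It is nonpositive with probability at most

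$$\exp\Big(-\frac{(1-2/n)^2\|\boldsymbol\mu\|^2\Delta}{8\sigma^2}\Big)\le n^{-2+o_n(1)}.$$

A union bound over $i$ finishes the proof. $\square$

## 6 CONCLUSION AND LIMITATIONS

The failure of fixed attention below the scale $\sigma\sqrt{\log n/\Delta}$ follows from one perturbation and two variance bounds. In the proof of Theorem 1, Gaussianity serves only to verify the four estimates in (1).

We have not tried to find the sharp value of $K$. As in the source theorem, $\boldsymbol w$ and $\Psi$ are not trained on the node features. Attention that depends on the graph goes beyond the fixed setting of that theorem, and we treat it only in the cases of Remark 1 and Proposition 1.
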